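\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\nn}{\mathbf n}
\newcommand{\Hc}{H^{-2/3,3d}}
\newcommand{\gao}{\Gamma_{\mathrm{out}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\mb}{\mathsf b}
\newcommand{\mv}{\mathsf v}
\newcommand{\mw}{\mathsf w}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

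\title[Coprime Factor Perturbations of Oseen Systems]{Coprime Factor
Perturbations of Oseen Systems and the Sharp Sobolev Threshold for Interior
Solenoidal Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An error in the steady state about which the Navier--Stokes equations are
linearized perturbs the coprime factors of the transfer function. For planar
flows with Robin control, and under a uniform detectability assumption, Heiland
showed that this perturbation vanishes as the error tends to zero in
$H^{3/2+\varepsilon}$. We treat bounded Lipschitz domains in dimension $d=2,3$
with Robin or Dirichlet control, finitely many inputs, and finitely many
$L^2$-bounded outputs. Only the exact system is assumed stabilizable and
detectable. For errors in $H^1$ that are small in some $H^\alpha$, $\alpha>1/2$,
the perturbation is bounded by a multiple of that norm. For solenoidal errors
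the negative norm of $H^{-2/3,3d}$ suffices, together with Lebesgue norms on and
near the outflow and control boundaries. The exponents are optimal. For a
boundary controlled steady flow with nonconstant transfer function, and
solenoidal errors supported in a compact subset of the domain, convergence in
$H^{\alpha,p}$, $1<p<\infty$, guarantees that the output injection remains
stabilizing and that the factors converge if and only if
$\alpha\ge\max\{-2/3,\,d/p-1\}$.
\end{abstract}

\maketitle

\section{Introduction}

Feedback laws that stabilize a steady incompressible flow are usually designed
for the \emph{Oseen} linearization; see \cite{Ray06,NguR15}. The steady state
$v_\infty$ itself is known only up to an error $\delta$. A controller from
$H_\infty$ theory tolerates this error if it causes only a small change in a
coprime factorization of the transfer function \cite{McFG90,CurZ95}.

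We ask in which norm $\delta$ has to be small. Our starting point is the theorem
of Heiland \cite[Thm.~6.6]{Hei19}, by which the coprime factors converge as
$\delta\to0$ in $H^{3/2+\varepsilon}$. It concerns two dimensions and the
\emph{Robin} relaxation of the boundary control, and it assumes that one output
injection stabilizes all perturbed systems uniformly. Three dimensions and
\emph{Dirichlet} control are left open there.

Our setup (Section~\ref{sec-setup}) covers both types of control on bounded
Lipschitz domains in $\R^d$, $d=2,3$, with finitely many inputs and finitely
many $L^2$-bounded outputs. Stabilizability and detectability are imposed on the
exact system alone (Section~\ref{sec-lti}), and the factors are defined by
variational problems (Section~\ref{sec-cpf}). The central tool is an interior
estimate for convection fields that are small only in the Bessel potential
space $\Hc$ (Section~\ref{sec-reg}). It leads to a bound of the coprime factor
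perturbation, for small solenoidal $\delta\in H^1$, by the $\Hc$ norm of
$\delta$ plus Lebesgue norms on and near the outflow and control boundaries. For
errors that are not solenoidal, every $H^\alpha$ norm with $\alpha>1/2$ will do
(Section~\ref{sec-main}). Two counterexamples then show, for boundary controlled
steady flows with nonconstant transfer function, that $\Hc$ is the weakest of
the norms $H^{\alpha,p}$ that works for solenoidal errors in the interior
(Section~\ref{sec-sharp}).

Thus, away from the outflow and the actuators, a solenoidal approximation of a
planar steady state has to be accurate only in the kinetic energy norm. In three
dimensions $L^3$ suffices and $L^2$ does not. An interior solenoidal wave packet
of wavelength $1/n$ is harmless as long as its amplitude is $o(n^{2/3})$.

Linearization errors in flow control were expressed as coprime factor
perturbations in \cite{BenH16}. The result of \cite{Hei19} is used in
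\cite{BenHW22} for the design of low order controllers for discretized flows,
and we know of no later weakening of its hypotheses. For the related problem of
approximating Riccati feedback gains of parabolic systems with unbounded control
operators, see \cite{BadR25}. Resolvent estimates on the whole space for
convection fields that are small in a scaling critical space of functions are
given in \cite{PhaP11}.

Several of our tools come from other fields. Section~\ref{sec-reg} uses the
paracontrolled ansatz of Gubinelli, Imkeller, and Perkowski \cite{GubIP15}. The
exponent $-2/3$ is familiar from scalar equations with distributional drift
\cite{DelD16,CanC18}, where below $-1/2$ a quadratic expression in the drift has
to be supplied as additional data. For the Oseen operator this expression is
controlled by a cancellation; a related gain in the resonant product of the
linearized planar equations is used in \cite[Sec.~7.1]{HaiPRY24}. The
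oscillating counterexample is an instance of the \emph{anisotropic kinetic alpha
effect} of Frisch, She, and Sulem \cite{FriSS87}, and our cancellation
corresponds to the known vanishing of the leading term of that effect for steady
flows. The concentrating counterexample rests on the unstable vortices of Vishik
\cite{Vis18} and of Albritton, Bru\'e, and Colombo \cite{AlbBC22}; for viscous
planar versions see also \cite{KosISZ25}.

The contribution of this paper is twofold. Theorem~\ref{thm-main} extends
\cite[Thm.~6.6]{Hei19} to three dimensions and to Dirichlet control, turns its
uniform detectability assumption into a conclusion, and weakens the norm of the
error. Theorem~\ref{thm-sharp} determines, endpoints included, all norms
$H^{\alpha,p}$, $1<p<\infty$, for which such a statement holds for interior
solenoidal errors.

\section{Problem Setup}\label{sec-setup}

\subsection{The System Equations}
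Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain
with outer normal $\nn$. Its boundary is the disjoint union of a part $\Gamma_0$
of positive measure (walls and inflow) and of relatively open, possibly empty,
parts $\gao$ (outflow) and $\Gamma_c$ (control). We put
$\Sigma=\overline{\gao\cup\Gamma_c}$. With $\nu>0$,
$Ev=\frac12(\nabla v+\nabla v^{\mathsf T})$, and
$\sigma(v,\pi)=2\nu Ev-\pi I$, the Oseen system reads
\begin{gather*}
 \dot v+(v_\infty\cdot\nabla)v+(v\cdot\nabla)v_\infty-\dive\sigma(v,\pi)=0,
 \qquad \dive v=0\quad\text{in }\Omega,\\
 v=0\text{ on }\Gamma_0,\qquad \sigma(v,\pi)\nn=0\text{ on }\gao,\qquad
 v+\gamma\,\sigma(v,\pi)\nn=gu\text{ on }\Gamma_c .
\end{gather*}
The input $u$ takes values in $U=\mathbb C^{n_u}$, and the columns of $g$ are
shape functions in $L^2(\Gamma_c)$. The parameter $\gamma\ge0$ is fixed. It is
positive for Robin control and zero for Dirichlet control.

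\subsection{Weak Formulation}
Let $\Gamma_N=\gao\cup\Gamma_c$ if $\gamma>0$ and $\Gamma_N=\gao$ if $\gamma=0$.
We set
\[
 W=\{v\in H^1(\Omega):\dive v=0,\ v|_{\Gamma_0}=0\},\qquad
 V^1=\{v\in W: v|_{\partial\Omega\setminus\Gamma_N}=0\},
\]
and let $V^0$ be the closure of $V^1$ in $L^2(\Omega)$. Define
\begin{align*}
 b_z(v,w)&=\int_\Omega\bigl((z\cdot\nabla)v+(v\cdot\nabla)z\bigr)\cdot w,\\
 a(v,w)&=2\nu\int_\Omega Ev:Ew+\frac1\gamma\int_{\Gamma_c}v\cdot w
 +b_{v_\infty}(v,w),
\end{align*}
where the boundary integral is omitted if $\gamma=0$. We study the system
\begin{equation}\label{eq-sys}
 v-\ell u\in V^1,\qquad
 \tfrac{d}{dt}(v,w)+a(v,w)=\langle Bu,w\rangle\quad(w\in V^1),\qquad y=Cv,
\end{equation}
with real operators $\ell\in\mathcal L(U,W)$, $B\in\mathcal L(U,(V^1)')$, and
$C\in\mathcal L(L^2(\Omega),Y)$, where $Y=\mathbb C^{n_y}$. For Robin control,
$\ell=0$ and $\langle Bu,w\rangle=\gamma^{-1}\int_{\Gamma_c}gu\cdot w$. For
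Dirichlet control, $B=0$, and $gu$ is required to be the trace on $\Gamma_c$ of
a field $\ell u\in W$. Distributed controls fit into \eqref{eq-sys} as well.

\subsection{Notation}
Function spaces are complex, and all products and pairings, including
$(v,w)=\int_\Omega v\cdot w$, are \emph{bilinear}. We write
$x\odot y=x\otimes y+y\otimes x$, and the divergence of a matrix is taken by
rows. For $1<p<\infty$ and $\alpha\in\R$, $H^{\alpha,p}$ is the Bessel potential
space, and $H^\alpha=H^{\alpha,2}$. On a domain it is the space of restrictions
with the quotient norm. For a ball $D$,
\[
 \|f\|_{W^{-1,p}(D)}=\sup\{|\langle f,\psi\rangle|:
 \psi\in C_c^\infty(D),\ \|\nabla\psi\|_{L^{p'}}\le1\}.
\]
We fix $q=3$ if $d=3$ and any $q\in(2,\infty)$ if $d=2$, and define
\[
 r=\frac{(d-1)q}{d},\qquad \frac1m=\frac12-\frac1q,\qquad
 \frac2{m_\Gamma}=1-\frac1r,\qquad \theta=1-\frac dq\ge0 .
\]
Then $H^1(\Omega)$ embeds into $L^q(\Omega)$ and $L^m(\Omega)$, and its traces
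lie in $L^r(\partial\Omega)$ and $L^{m_\Gamma}(\partial\Omega)$. For
$s\in\mathbb C$ we put
\[
 \mu=(1+|s|)^{1/2},\qquad \|v\|_s^2=\|\nabla v\|_{L^2}^2+\mu^2\|v\|_{L^2}^2 .
\]
The bounded holomorphic matrix functions on $\{\Re s>0\}$ form the space
$H_\infty$. A representation $G=M^{-1}N$ with $M,N\in H_\infty$ is a \emph{left
coprime factorization} if $[N\ M]$ has a right inverse in $H_\infty$. Up to the
end of Section~\ref{sec-main}, constants $c$ are independent of $s$ and $\delta$.

\section{The Oseen System and its Resolvent}\label{sec-lti}

\begin{ass}\label{ass-v}
The field $v_\infty\in H^1(\Omega)$ is real and solenoidal.
\end{ass}

For $z\in H^1(\Omega)$ we have
$|b_z(v,w)|\le c\|z\|_{H^1}\|v\|_{H^1}\|w\|_{L^3}$. By Korn's inequality,
$a+b_\delta$ is therefore, for each $\delta\in H^1(\Omega)$, a compact
perturbation of a coercive form on $V^1$ and satisfies a G\aa rding inequality.
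The operator $A_\delta$ in $V^0$ that belongs to $-(a+b_\delta)$ has compact
resolvent and generates an analytic semigroup. It is the Oseen operator for the
linearization point $v_\infty+\delta$. We write $A=A_0$.

\begin{ass}\label{ass-sd}
The exact system is detectable and stabilizable:
\begin{enumerate}
\item[(a)] There is a real $L\in\mathcal L(Y,V^0)$ such that $A+LC$ is
exponentially stable.
\item[(b)] If $\Re s\ge0$ and $w\in V^1$ satisfy $s(\phi,w)+a(\phi,w)=0$ for all
$\phi\in V^1$ and $\langle Bu,w\rangle=s(\ell u,w)+a(\ell u,w)$ for all
$u\in U$, then $w=0$.
\end{enumerate}
\end{ass}

Part (b) is the Hautus test for \eqref{eq-sys}. It serves only to make the
factors coprime; compare \cite[Rem.~6.5]{Hei19}. We fix $\omega>0$ such that
$A+LC$ has no spectrum in $\{\Re s\ge-\omega\}$ and set
\[
 a_s(v,w)=s(v,w)+a(v,w)-(LCv,w).
\]

\begin{lem}\label{lem-res}
Let $\Re s\ge-\omega$ and $f\in(V^1)'$. There is a unique $v\in V^1$ with
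$a_s(v,\cdot)=f$, and
$\|v\|_s\le c\sup\{|\langle f,\phi\rangle|:\phi\in V^1,\ \|\phi\|_s\le1\}$. The
same is true of the transposed problem $a_s(\cdot,w)=f$.
\end{lem}

\begin{proof}
There are positive constants with
\[
 \Re a_s(v,\bar v)\ge c_0\|v\|_{H^1}^2+(\Re s-c_1)\|v\|_{L^2}^2,\qquad
 |\Im a_s(v,\bar v)|\ge|\Im s|\,\|v\|_{L^2}^2-c_2\|v\|_{H^1}^2 .
\]
Adding a small multiple of the second inequality to the first gives
$|a_s(v,\bar v)|\ge c\|v\|_s^2$ for large $|s|$, and the Lax--Milgram lemma
applies. The other $s$ form a compact set. There $a_s\colon V^1\to(V^1)'$ is
Fredholm of index zero, is injective by the choice of $\omega$, and depends
continuously on $s$. Hence its inverse is uniformly bounded. The last claim
follows by transposition.
\end{proof}

\section{Transfer Functions and their Factors}\label{sec-cpf}

If $s$ is not an eigenvalue of $A_\delta$, the transfer function of the system
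linearized about $v_\infty+\delta$ is given by $G_\delta(s)u=Cv$, where
$v\in\ell u+V^1$ solves
\begin{equation}\label{eq-open}
 s(v,w)+a(v,w)+b_\delta(v,w)=\langle Bu,w\rangle\qquad(w\in V^1).
\end{equation}
If $s$ is not an eigenvalue of $A_\delta+LC$, we define
$N_\delta(s)u+M_\delta(s)\eta=Cv+\eta$ for $(u,\eta)\in U\times Y$, where
$v\in\ell u+V^1$ solves
\begin{equation}\label{eq-inj}
 a_s(v,w)+b_\delta(v,w)=\langle Bu,w\rangle+(L\eta,w)\qquad(w\in V^1).
\end{equation}
These functions are meromorphic, and the index is dropped if $\delta=0$. We have
$M_\delta(s)=I+C(s-A_\delta-LC)^{-1}L$ and, for $\ell=0$,
$N_\delta(s)=C(s-A_\delta-LC)^{-1}B$. These are the factors of
\cite[Thm.~7.3.8]{CurZ95} that are used in \cite{Hei19}. A solution of
\eqref{eq-open} solves \eqref{eq-inj} with $\eta=-G_\delta(s)u$, so that
\begin{equation}\label{eq-MGN}
 M_\delta G_\delta=N_\delta .
\end{equation}

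\begin{lem}\label{lem-cpf}
Under Assumptions \ref{ass-v} and \ref{ass-sd}, $G=M^{-1}N$ is a left coprime
factorization. For $\Re s\ge-\omega$, the solution $v^0$ of \eqref{eq-inj} with
$\delta=0$ satisfies
\begin{equation}\label{eq-v0}
 \|v^0\|_s\le c\mu(|u|+|\eta|).
\end{equation}
\end{lem}

\begin{proof}
Lemma~\ref{lem-res}, applied to $v^0-\ell u$, gives \eqref{eq-v0}. Thus
$M,N\in H_\infty$. The same lemma shows that $M(s)\to I$ as $|s|\to\infty$.
Let $\Re s\ge0$ and $\xi\in Y$, and let $w\in V^1$ solve
$a_s(\phi,w)=\xi\cdot C\phi$ for all $\phi\in V^1$. With $\phi=v^0-\ell u$ we get
\[
 \xi\cdot(Nu+M\eta)=\langle Bu,w\rangle-s(\ell u,w)-a(\ell u,w)
 +(\xi+L^{\mathsf T}w)\cdot(\eta+C\ell u).
\]
If this vanishes for all $(u,\eta)$, then $\xi=-L^{\mathsf T}w$, and $w$
satisfies both conditions in Assumption~\ref{ass-sd}(b). So $w=0$ and $\xi=0$.
Hence $[N\ M]$ has full row rank for $\Re s\ge0$, and $NN^*+MM^*\ge cI$ there
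because $M\to I$. By the matrix corona theorem \cite{Fuh68}, such a lower bound
implies the existence of a right inverse in $H_\infty$.
\end{proof}

\section{Regularity for Rough Convection Fields}\label{sec-reg}

For solenoidal fields, $(\delta\cdot\nabla)v+(v\cdot\nabla)\delta=
\dive(\delta\odot v)$. In this section we bound the flux $\delta\odot v$ in
terms of the $\Hc$ norm of $\delta$ when $v$ solves the perturbed equation. We
start on the torus $\T=(\R/2\pi\mathbb Z)^d$. Let $\PP$ be the Leray projection
onto the solenoidal fields of mean zero, and let
$\mathcal S=\Delta^{-1}\PP\dive$. This operator maps $H^{\alpha,p}(\T)$
boundedly into $H^{\alpha+1,p}(\T)$.

\begin{lem}\label{lem-torus}
There is $\varepsilon_1\in(0,1]$ with the following property. If vector fields
$\beta,v,h\in H^1(\T)$ satisfy
\[
 \varepsilon:=\|\beta\|_{\Hc}+\|\dive\beta\|_{\Hc}\le\varepsilon_1
 \quad\text{and}\quad v=\mathcal S(\beta\odot v)+h,
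\]
then $\|\beta\odot v\|_{H^{-1,m}}\le c\,\varepsilon\|h\|_{H^1}$.
\end{lem}

\begin{proof}
\emph{Step 1: Notation.} Put $1/p_l=1/m+l/(3d)$ for $l=0,\dots,3$. Then
$1<p_3\le2$, and Sobolev's theorem gives
\begin{equation}\label{eq-emb}
\begin{gathered}
 H^1\subset H^{2/3,p_2}\subset H^{1/3,p_1}\subset L^{p_0},\qquad
 H^{1/3,p_2'}\subset L^{p_3'},\\
 H^{-1/3,p_2}\subset H^{-2/3,p_1}\subset H^{-1,m}.
\end{gathered}
\end{equation}
Let $f=\sum_{j\ge0}f_j$ be a smooth Littlewood--Paley decomposition, with the
spectrum of $f_j$ in $\{2^{j-1}\le|k|\le2^{j+1}\}$ for $j\ge1$. Write
$f_{<j}=\sum_{0\le i\le j-5}f_i$, which is zero for $j<5$, and let $f^*$ be the
Hardy--Littlewood maximal function. Then $|f_{<j}|\le cf^*$, and a product
$f_jg_{<j}$ has its spectrum in $R_j=\{2^{j-2}\le|k|\le2^{j+2}\}$. We use the
square function description of $H^{\alpha,p}$, the Fefferman--Stein inequality,
and their consequence
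\begin{equation}\label{eq-LP}
 \Bigl\|\sum_jg^{(j)}\Bigr\|_{H^{\alpha,p}}\le
 c\Bigl\|\Bigl(\sum_j4^{\alpha j}|g^{(j)}|^2\Bigr)^{1/2}\Bigr\|_{L^p}
 \quad\text{if $g^{(j)}$ has its spectrum in }R_j,
\end{equation}
valid for $\alpha\in\R$ and $1<p<\infty$; see \cite[Ch.~3]{SchT87}. Define
\[
 \mb_j=2^{-2j/3}\bigl(\beta_j^*+(\dive\beta_j)^*\bigr),\qquad
 \mv_j=\sum_{i\ge0}2^{-|i-j|/3}\,2^{i/3}v_i^*,
\]
and let $\mb,\mv$ be the pointwise $\ell^2$ norms of these sequences. Then
$\|\mb\|_{L^{3d}}\le c\varepsilon$ and
$\|\mv\|_{L^{p_1}}+\|v^*\|_{L^{p_0}}\le c\|v\|_{H^{1/3,p_1}}$. Moreover,
$\mv_i\le c\mv_j$ for $|i-j|\le4$. With $\Phi_j=\Delta^{-1}\beta_j$, $j\ge5$, we
have the pointwise bounds
\begin{equation}\label{eq-pw}
\begin{gathered}
 |v-v_{<j}|\le c2^{-j/3}\mv_j,\qquad |v_{<j}|\le c2^{j/3}\mv_j,\qquad
 |\nabla^lv_{<j}|\le c2^{(l-1/3)j}\mv_j,\\
 |\nabla^l\Phi_j|+|\nabla^l\dive\Phi_j|\le c2^{(l-4/3)j}\mb_j
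 \qquad(l=1,2).
\end{gathered}
\end{equation}
We decompose $\beta\odot v=F^1+F^2$ and $v=Z+v^\sharp$ by
\begin{gather*}
 F^1=\sum_{j\ge5}\beta_j\odot v_{<j},\qquad
 F^2=\sum_{j\ge0}\beta_j\odot(v-v_{<j}),\\
 Z=\sum_{j\ge5}Z^{(j)},\qquad Z^{(j)}=(v_{<j}\cdot\nabla)\Phi_j .
\end{gather*}
Since $2^j|Z^{(j)}|\le cv^*\beta_j^*$ and $v,\beta\in L^4$, we have $Z\in H^1$.
So the number
\[
 \mathcal N=\|v\|_{H^{1/3,p_1}}+\|v^\sharp\|_{H^{2/3,p_2}}
\]
is finite.

\step{Step 2: The paraproduct.} From
$|\beta_j\odot v_{<j}|\le c2^{2j/3}\mb_jv^*$ and \eqref{eq-LP} we obtain
\begin{equation}\label{eq-F1}
 \|F^1\|_{H^{-2/3,p_1}}\le c\varepsilon\mathcal N .
\end{equation}
Both $\dive(\beta_j\odot v_{<j})$ and $\Delta Z^{(j)}$ contain the term
$(v_{<j}\cdot\nabla)\beta_j$. Each of their other terms, and each term of
$\nabla\dive Z^{(j)}$, contains a derivative of $v_{<j}$ or involves
$\dive\beta_j$. Hence \eqref{eq-pw} gives
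\[
 |\dive(\beta_j\odot v_{<j})-\Delta Z^{(j)}|+|\nabla\dive Z^{(j)}|
 \le c2^{4j/3}\mb_j\mv_j .
\]
By \eqref{eq-LP}, the norms of $\dive F^1-\Delta Z$ and $\nabla\dive Z$ in
$H^{-4/3,p_2}$ are at most $c\varepsilon\mathcal N$. Since
$\mathcal SF^1-Z=\Delta^{-1}[\PP(\dive F^1-\Delta Z)-\nabla\dive Z]$, we conclude
\begin{equation}\label{eq-Z}
 \|\mathcal SF^1-Z\|_{H^{2/3,p_2}}\le c\varepsilon\mathcal N .
\end{equation}

\step{Step 3: The remainder.} We claim that
\begin{equation}\label{eq-F2}
 \|F^2\|_{H^{-1/3,p_2}}\le c\varepsilon\mathcal N .
\end{equation}
Let $\psi$ be a smooth symmetric matrix field with
$\|\psi\|_{H^{1/3,p_2'}}\le1$. Form $\mw_j,\mw$ from $\psi$ as $\mv_j,\mv$ were
formed from $v$. Then the first line of \eqref{eq-pw} holds for $\psi$ and
$\mw_j$, and $\|\mw\|_{L^{p_2'}}+\|\psi^*\|_{L^{p_3'}}\le c$. Products of
components of $\beta_j$ and $\psi_{<j}$ have their spectrum in $R_j$. They
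therefore annihilate $v_{<j}$, and also $v_i^\sharp$ and $Z^{(i)}$ if $|i-j|>4$.
Thus $\int F^2:\psi=I_1+I_2+I_3$ with
\begin{gather*}
 I_1=\sum_j\int\bigl(\beta_j\odot(v-v_{<j})\bigr):(\psi-\psi_{<j}),\\
 I_2=\sum_{|i-j|\le4}\int(\beta_j\odot v_i^\sharp):\psi_{<j},\qquad
 I_3=\sum_{\substack{|i-j|\le4\\ i,j\ge5}}\int(\beta_j\odot Z^{(i)}):\psi_{<j}.
\end{gather*}
Let $\mv^\sharp=(\sum_i2^{4i/3}|v_i^\sharp|^2)^{1/2}$, so that
$\|\mv^\sharp\|_{L^{p_2}}\le c\mathcal N$. By \eqref{eq-pw} and the inequalities
of Cauchy--Schwarz and H\"older,
\[
 |I_1|+|I_2|\le c\int\bigl(\mb\,\mv\,\mw+\mb\,\mv^\sharp\psi^*\bigr)
 \le c\varepsilon\mathcal N .
\]

\step{Step 4: The cancellation.} Estimating $I_3$ by absolute values would lose
a factor $2^{j/3}$. With summation over the component indices $a,b,l$, and with
$\Theta_{ij}^{abl}=v^l_{<i}\psi^{ab}_{<j}$, we have
\[
 I_3=2\sum_{i,j}\int\Delta\Phi_j^a\,\partial_l\Phi_i^b\,\Theta_{ij}^{abl}.
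\]
We interchange $(j,a)$ and $(i,b)$ in one half of this sum. As $\psi$ is
symmetric,
\[
 I_3=\sum_{i,j}\int\bigl(\Delta\Phi_j^a\,\partial_l\Phi_i^b
 +\Delta\Phi_i^b\,\partial_l\Phi_j^a\bigr)\Theta_{ij}^{abl}
 +\sum_{i,j}\int\Delta\Phi_i^b\,\partial_l\Phi_j^a\,
 \bigl(\Theta_{ji}^{abl}-\Theta_{ij}^{abl}\bigr).
\]
In the first sum we integrate by parts, using
\[
 \Delta f\,\partial_lg+\Delta g\,\partial_lf
 =\dive(\partial_lg\,\nabla f+\partial_lf\,\nabla g)
 -\partial_l(\nabla f\cdot\nabla g).
\]
For $|i-j|\le4$, the bounds \eqref{eq-pw} give
\begin{align*}
 |\nabla\Phi_i||\nabla\Phi_j|&\le c2^{-2j/3}\mb_i\mb_j,&
 |\nabla\Theta_{ij}|&\le c2^{2j/3}(\mv_j\psi^*+\mw_jv^*),\\
 |\Delta\Phi_i||\nabla\Phi_j|&\le c2^{j/3}\mb_i\mb_j,&
 |\Theta_{ji}-\Theta_{ij}|&\le c2^{-j/3}(\mv_j\psi^*+\mw_jv^*).
\end{align*}
The powers of $2^j$ cancel in both lines. Hence
$|I_3|\le c\int\mb^2(\mv\psi^*+\mw v^*)\le c\varepsilon^2\mathcal N$, because
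$\frac2{3d}+\frac1{p_1}+\frac1{p_3'}=\frac2{3d}+\frac1{p_2'}+\frac1{p_0}=1$. This
proves \eqref{eq-F2}.

\step{Step 5: Absorption.} We have $v=\mathcal S(F^1+F^2)+h$ and
$v^\sharp=(\mathcal SF^1-Z)+\mathcal SF^2+h$. By \eqref{eq-emb} and
\eqref{eq-F1}--\eqref{eq-F2},
$\mathcal N\le c\varepsilon\mathcal N+c\|h\|_{H^1}$. For small $\varepsilon_1$
this gives $\mathcal N\le c\|h\|_{H^1}$. The assertion follows from
\eqref{eq-emb}, \eqref{eq-F1}, and \eqref{eq-F2}.
\end{proof}

The norm of $\Hc$ is critical for the scaling of the equation. The estimate
therefore holds on all small balls with the same constants.

\begin{cor}\label{cor-loc}
There is $\varepsilon_2>0$ with the following property. Let
$\delta,v\in H^1(\Omega)$ be solenoidal, $F=\delta\odot v$, and
$\varepsilon:=\|\delta\|_{\Hc(\Omega)}\le\varepsilon_2$. Let $D$ be a ball of
radius $\rho\le1$ whose concentric triple $3D$ lies in $\Omega$. If
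\[
 -\nu\Delta v+\nabla\pi+\dive F=f_0+\dive f_1\quad\text{in }3D
\]
with $\pi,f_0,f_1\in L^2(3D)$, then
\begin{multline*}
 \rho^{-\theta}\|F\|_{W^{-1,m}(D)}\le c\varepsilon\bigl(
 \rho^{-1}\|v\|_{L^2(3D)}+\rho^{-1}\|F\|_{W^{-1,2}(3D)}\\
 +\rho\|f_0\|_{L^2(3D)}+\|f_1\|_{L^2(3D)}\bigr).
\end{multline*}
\end{cor}

\begin{proof}
Let $x_0$ be the center of $D$. Substitute $x=x_0+\rho y$ and multiply $\delta$,
$F$, $\pi$, $f_1$ by $\rho$ and $f_0$ by $\rho^2$. The equation keeps its form.
The left side and the bracket in the assertion turn into the same expressions
for the unit ball, both up to the factor $\rho^{1-d/2}$. For $p=3d$ and
$\rho\le1$,
\[
 \|\phi(\cdot/\rho)\|_{H^{2/3,p'}(\R^d)}
 \le c\rho^{-2/3+d/p'}\|\phi\|_{H^{2/3,p'}(\R^d)},\qquad
 -\tfrac23+\tfrac d{p'}=d-1 .
\]
By duality, the rescaled $\delta$ has norm at most $c\varepsilon$ in $\Hc(3D)$.
So we may assume that $D$ is the unit ball, and we regard $3D$ as a subset of
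$\T$.

Denote the bracket by $\Lambda$. The equation gives
$\|\nabla\pi\|_{H^{-2}(3D)}\le c\Lambda$. Bogovski\u\i's operator is a bounded
right inverse of the divergence from the functions of mean zero in $H^1_0(3D)$
into $H^2_0(3D)$; see \cite[Sec.~III.3]{Gal11}. Hence
$\|\pi\|_{W^{-1,2}(3D)}\le c\Lambda$ after a constant has been subtracted.

Choose $\chi\in C_c^\infty(2D)$ equal to one on $D$ and
$\tilde\chi\in C_c^\infty(3D)$ equal to one on $2D$. Put $\tilde v=\chi v$ and
$\beta=\tilde\chi\delta/\nu$. Then $\beta\odot\tilde v=\chi F/\nu$, and both
$\beta$ and $\dive\beta=\nabla\tilde\chi\cdot\delta/\nu$ have norm at most
$c\varepsilon$ in $\Hc(\T)$. Moreover,
\begin{multline*}
 -\nu\Delta\tilde v+\nabla(\chi\pi)+\nu\dive(\beta\odot\tilde v)\\
 =\chi(f_0+\dive f_1)+\pi\nabla\chi+F\nabla\chi
 -2\nu(\nabla\chi\cdot\nabla)v-\nu v\Delta\chi .
\end{multline*}
The right side is bounded by $c\Lambda$ in $H^{-1}(\T)$, and $\tilde v$ and
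$\dive\tilde v=v\cdot\nabla\chi$ are bounded by $c\Lambda$ in $L^2(\T)$.
Applying $\Delta^{-1}\PP$, we find that
$h=\tilde v-\mathcal S(\beta\odot\tilde v)$ satisfies $\|h\|_{H^1}\le c\Lambda$.
Lemma~\ref{lem-torus} now gives $\|\chi F\|_{H^{-1,m}}\le c\varepsilon\Lambda$.
\end{proof}

\section{Inexact Linearization and Robust Stabilization}\label{sec-main}

Fix $\tau>0$ and an open set $\mathcal O\subset\Omega$ that contains all
$x\in\Omega$ with $\dist(x,\Sigma)<\tau$. We consider errors, possibly complex,
with
\begin{equation}\label{eq-class}
 \delta\in H^1(\Omega),\qquad\text{and}\qquad
 \dive\delta=0\ \text{ unless }\ \mathcal O=\Omega,
\end{equation}
and measure them by
\begin{equation}\label{eq-e}
 e(\delta)=\|\delta\|_{\Hc(\Omega)}+\|\delta\|_{L^q(\mathcal O)}
 +\|\delta\|_{L^r(\Gamma_N)} .
\end{equation}
Membership in $H^1$ ensures that $A_\delta$ is defined. No constant will depend
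on $\|\delta\|_{H^1}$.

\begin{prop}\label{prop-key}
Under Assumptions \ref{ass-v} and \ref{ass-sd}(a) there is $\varepsilon_3>0$
with the following property. Let $\delta$ satisfy \eqref{eq-class} and
$e(\delta)\le\varepsilon_3$, and let $\Re s\ge-\omega$. If $v^0\in W$ and
$z\in V^1$ satisfy
\begin{equation}\label{eq-z}
 a_s(z,w)+b_\delta(v^0+z,w)=0\qquad(w\in V^1),
\end{equation}
then $\mu\|z\|_{L^2}\le c\,e(\delta)\|v^0\|_s$.
\end{prop}

\begin{proof}
Put $v=v^0+z$. Since $\dive v=0$, integration by parts gives
\begin{equation}\label{eq-parts}
 b_\delta(v,w)=\int_\Omega\bigl((\delta\cdot\nabla)v\cdot w
 -(v\cdot\nabla)w\cdot\delta\bigr)+\int_{\Gamma_N}(v\cdot\nn)(\delta\cdot w).
\end{equation}
If $\mathcal O=\Omega$, H\"older's inequality yields
$|b_\delta(v,w)|\le c\,e(\delta)\|v\|_s\|w\|_s$. Then
$\|z\|_s\le c\,e(\delta)(\|v^0\|_s+\|z\|_s)$ by Lemma~\ref{lem-res}, and the
claim follows. From now on let $\dive\delta=0$ and $F=\delta\odot v\in L^2(\Omega)$,
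so that
\begin{equation}\label{eq-flux}
 b_\delta(v,w)=-\int_\Omega F:\nabla w+\int_{\Gamma_N}F\nn\cdot w .
\end{equation}

\step{Step 1: A covering adapted to the boundary and to $s$.} The function
\[
 \rho(x)=\tfrac1{10}\min\{\dist(x,\partial\Omega),\,\tau,\,1/\mu\}
\]
has Lipschitz constant $1/10$. Take a maximal family of points $x_i\in\Omega$
such that the balls of radius $\rho(x_i)/10$ about them are disjoint. Let $D_i$
be the ball of radius $\rho_i=\rho(x_i)$ about $x_i$. Then the balls
$\frac12D_i$ cover $\Omega$, each $3D_i\Subset\Omega$ meets a bounded number of
the $3D_j$, and $\rho$ is comparable to $\rho_i$ on $3D_i$. There is a partition
of unity $0\le\varphi_i\in C_c^\infty(D_i)$ with
$|\nabla\varphi_i|\le c/\rho_i$. These constants depend only on $d$.

Let $\Omega'=\{x\in\Omega:\dist(x,\Sigma)>\tau/2\}$. If
$D_i\not\subset\mathcal O$, then $3D_i\subset\Omega'$. Put $\varpi=1/\rho$ on
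$\Omega'$ and $\varpi=\mu$ elsewhere, so that $\mu\le\varpi\le1/\rho$. If
$\phi\in W$ is multiplied by a Lipschitz function that vanishes on $\Sigma$ and
equals one on $\Omega'$, the product is in $H^1_0(\Omega)$. Hardy's inequality
therefore gives
\begin{equation}\label{eq-tn}
 \tn\phi:=\|\phi\|_{L^m(\Omega)}+\|\varpi\phi\|_{L^2(\Omega)}
 +\|\phi\|_{L^{m_\Gamma}(\Gamma_N)}\le c\|\phi\|_s\qquad(\phi\in W).
\end{equation}
Define
\[
 X_i=\rho_i^{-\theta}\|F\|_{W^{-1,m}(D_i)},\qquad X^2=\sum_iX_i^2 .
\]
The inequalities of Sobolev and H\"older give
\begin{equation}\label{eq-Xi}
 X_i\le c\|F\|_{L^2(D_i)},\qquad
 \rho_i^\theta\|f\|_{L^{m'}(2D_i)}\le c\rho_i\|f\|_{L^2(2D_i)} .
\end{equation}
In particular $X<\infty$.

\step{Step 2: The flux controls the state.} Let $g_1$, $g_2$, $g_3$ have norm at
most one in $L^{m'}(\Omega)$, $L^2(\Omega)$, $L^{m_\Gamma'}(\Gamma_N)$,
respectively. Let $w\in V^1$ solve
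\[
 a_s(\phi,w)=\int_\Omega(g_1+\varpi g_2)\cdot\phi+\int_{\Gamma_N}g_3\cdot\phi
 \qquad(\phi\in V^1).
\]
By \eqref{eq-tn} and Lemma~\ref{lem-res}, $\|w\|_s\le c$. In $\Omega$ we have
$-\nu\Delta w+\nabla\pi=h_1+h_2$, where
\[
 h_1=g_1+2(Ew)v_\infty,\qquad h_2=\varpi g_2-sw+(LC)^{\mathsf T}w .
\]
Since $v_\infty\in L^q$ and $\rho|s|\le\mu$, we have
$\|h_1\|_{L^{m'}}+\|\rho h_2\|_{L^2}\le c$. The interior estimate for the Stokes
system \cite[Sec.~IV.4]{Gal11}, scaled to $D_i$, reads
\[
 \|\nabla^2w\|_{L^{m'}(D_i)}\le c\|h_1+h_2\|_{L^{m'}(2D_i)}
 +c\rho_i^{-1}\|\nabla w\|_{L^{m'}(2D_i)} .
\]
With \eqref{eq-Xi} and $\rho_i^\theta\le1$, it implies
\[
 \rho_i^\theta\|\nabla(\varphi_i\nabla w)\|_{L^{m'}}\le
 c\bigl(\|h_1\|_{L^{m'}(2D_i)}+\|\rho h_2\|_{L^2(2D_i)}
 +\|\nabla w\|_{L^2(2D_i)}\bigr).
\]
As $m'\le2$, the right side is bounded in $\ell^2$ with respect to $i$. Thus
$|\int F:\nabla w|\le\sum_i|\int F:\varphi_i\nabla w|\le cX$. We take $\phi=z$,
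use \eqref{eq-z} and \eqref{eq-flux}, and pass to the supremum over
$g_1,g_2,g_3$. This gives
\begin{equation}\label{eq-one}
 \tn z\le cX+c\,e(\delta)\tn v .
\end{equation}

\step{Step 3: The state controls the flux.} By \eqref{eq-Xi}, the balls
$D_i\subset\mathcal O$ contribute at most
$c\|F\|^2_{L^2(\mathcal O)}\le c\,e(\delta)^2\tn v^2$ to $X^2$. On the other
balls we use Corollary~\ref{cor-loc}. By \eqref{eq-z}, its equation holds with
\[
 f_0=-sz+LCz,\qquad f_1=-\nu\nabla v^0-v_\infty\odot z,
\]
and $\|\rho f_0\|_{L^2}+\|f_1\|_{L^2}\le c(\tn z+\|v^0\|_s)$. On these balls
$\rho_i^{-1}\|v\|_{L^2(3D_i)}\le c\|\varpi v\|_{L^2(3D_i)}$. Splitting a test
function by the $\varphi_j$, and using \eqref{eq-Xi} and Poincar\'e's
inequality, we also get
\[
 \rho_i^{-1}\|F\|_{W^{-1,2}(3D_i)}\le c\sum_{j:\,D_j\cap3D_i\ne\emptyset}X_j .
\]
We square the local estimates and sum them. Since
$\tn v\le\tn z+c\|v^0\|_s$, the result is
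\begin{equation}\label{eq-two}
 X\le c\,e(\delta)\bigl(X+\tn z+\|v^0\|_s\bigr).
\end{equation}
For small $\varepsilon_3$, \eqref{eq-one} and \eqref{eq-two} give
$X+\tn z\le c\,e(\delta)\|v^0\|_s$. Finally, $\mu\|z\|_{L^2}\le\tn z$.
\end{proof}

The main theorem follows from this estimate.

\begin{thm}\label{thm-main}
Consider system \eqref{eq-sys} with $d\in\{2,3\}$ and $\gamma\ge0$ under
Assumptions \ref{ass-v} and \ref{ass-sd}. There are $\varepsilon_0,c>0$ such
that for every $\delta$ with \eqref{eq-class} and $e(\delta)\le\varepsilon_0$:
\begin{enumerate}
\item[(i)] $\|e^{t(A_\delta+LC)}\|_{\mathcal L(V^0)}\le ce^{-\omega t}$ for all
$t\ge0$;
\item[(ii)] $G_\delta=M_\delta^{-1}N_\delta$ is a left coprime factorization, and
\begin{equation}\label{eq-main}
 \bigl\|[N_\delta-N\ \ M_\delta-M]\bigr\|_{H_\infty}\le c\,e(\delta).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Re s\ge-\omega$. Proposition~\ref{prop-key} with $v^0=0$ shows that
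$a_s+b_\delta\colon V^1\to(V^1)'$ is injective. It is Fredholm of index zero and
hence invertible.

Let $f\in V^0$ and $v^0=(s-A-LC)^{-1}f$. By Lemma~\ref{lem-res},
$\|v^0\|_s\le c\mu^{-1}\|f\|_{L^2}$. The field $z=(s-A_\delta-LC)^{-1}f-v^0$
solves \eqref{eq-z}. Therefore
\[
 \|(s-A_\delta-LC)^{-1}\|_{\mathcal L(V^0)}\le\frac c{1+|s|}
 \qquad(\Re s\ge-\omega).
\]
A Neumann series extends this bound to a sector with vertex $-\omega$ and half
angle greater than $\pi/2$, independently of $\delta$. The contour integral for
the semigroup gives (i).

Now let $v$ and $v^0$ solve \eqref{eq-inj} with and without $\delta$. Again
$z=v-v^0$ solves \eqref{eq-z}. By Proposition~\ref{prop-key} and \eqref{eq-v0},
\[
 |(N_\delta-N)(s)u+(M_\delta-M)(s)\eta|=|Cz|\le c\,e(\delta)(|u|+|\eta|),
\]
which is \eqref{eq-main}. As $M_\delta(s)\to I$ for $|s|\to\infty$,
\eqref{eq-MGN} gives $G_\delta=M_\delta^{-1}N_\delta$. Let $Q\in H_\infty$ be a
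right inverse of $[N\ M]$, as provided by Lemma~\ref{lem-cpf}. For small
$\varepsilon_0$ we have $\|[N_\delta\ M_\delta]Q-I\|_{H_\infty}\le1/2$, so
$[N_\delta\ M_\delta]$ is right invertible too.
\end{proof}

\begin{cor}\label{cor-H}
Let $\alpha>1/2$. Under Assumptions \ref{ass-v} and \ref{ass-sd},
Theorem~\ref{thm-main} holds for all $\delta\in H^1(\Omega)\cap H^\alpha(\Omega)$,
solenoidal or not, with $\|\delta\|_{H^\alpha}$ in place of $e(\delta)$.
\end{cor}

\begin{proof}
Take $\mathcal O=\Omega$ and $q=3$. Then $r\le2$,
$H^\alpha(\Omega)\subset L^3(\Omega)\subset\Hc(\Omega)$, and the trace maps
$H^\alpha(\Omega)$ into $L^2(\partial\Omega)$.
\end{proof}

\begin{rem}
For $d=2$, $\gamma>0$, and $\alpha>3/2$, Corollary~\ref{cor-H} gives the
convergence asserted in \cite[Thm.~6.6]{Hei19}, and (i) is the property assumed
in \cite[Ass.~6.4]{Hei19}. We have not used formula (12) of that paper, in which
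the perturbation of $A$ should stand between the two resolvents.
\end{rem}

\begin{rem}
Suppose that a controller $K=Q_1Q_2^{-1}$ with $Q_1,Q_2\in H_\infty$ has been
designed for the inexact model, so that $M_\delta Q_2-N_\delta Q_1=I$. If the
product of the right side of \eqref{eq-main} and
$\|Q_1\|_{H_\infty}+\|Q_2\|_{H_\infty}$ is less than one, then $MQ_2-NQ_1$ is
invertible in $H_\infty$. So $K$ stabilizes the exact transfer function $G$.
\end{rem}

\section{Optimality of the Error Norm}\label{sec-sharp}

By an \emph{interior sequence} we mean a sequence of real, smooth, solenoidal
fields $\delta_n$ supported in a common compact subset of $\Omega$. We call
$H^{\alpha,p}$ \emph{admissible} if, for every interior sequence that tends to
zero in $H^{\alpha,p}(\Omega)$, the operators $A_{\delta_n}+LC$ are
exponentially stable for large $n$ and
$[N_{\delta_n}\ M_{\delta_n}]\to[N\ M]$ in $H_\infty$. Assumptions \ref{ass-v}
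and \ref{ass-sd} remain in force. There are two obstructions to admissibility:
oscillation and concentration. For the first we need the following.

\begin{ass}\label{ass-nd}
The field $v_\infty$ solves the steady Navier--Stokes equations without body
force in $\Omega$. The control acts on the boundary, that is,
$\langle Bu,\phi\rangle=0$ for all $u$ and all compactly supported $\phi\in V^1$.
The transfer function $G$ is not constant.
\end{ass}

\begin{prop}\label{prop-osc}
Under Assumption~\ref{ass-nd} there is an interior sequence that tends to zero
in $H^{\alpha,p}$ for all $\alpha<-2/3$ and $1<p<\infty$, while
$[N_{\delta_n}\ M_{\delta_n}]$ does not tend to $[N\ M]$.
\end{prop}

\begin{proof}
\emph{Step 1: Two fixed fields.} Choose $s>0$ outside the spectrum of $A$ and a
real $u$ with $\eta:=-G(s)u\ne0$. The solution $v\neq0$ of \eqref{eq-inj} with
$\delta=0$ also solves \eqref{eq-open}, so it satisfies the homogeneous Oseen
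equations in $\Omega$. By interior regularity $v_\infty$ and $v$ are smooth, and
as solutions of analytic elliptic systems they are real analytic in $\Omega$
\cite{Mor58}. Hence $v\ne0$ almost everywhere.

Since $G$ is not constant, $C$ does not vanish on $V^1$. So there is a real
$\xi\in Y$ for which the solution $w\in V^1$ of $a_s(\phi,w)=\xi\cdot C\phi$,
$\phi\in V^1$, is not zero. Then $w\in H^2_{\mathrm{loc}}(\Omega)$, and $Ew\ne0$
by Korn's inequality. Both $v$ and $w$ are real.

\step{Step 2: Reduction to a Taylor coefficient.} For $k\in\R^d\setminus\{0\}$
and $f\in C_c^\infty(\Omega)$ with $f\cdot k=0$, the field
\[
 \mathcal W_n[f,k]=\frac1{in|k|^2}
 \dive\bigl((f\otimes k-k\otimes f)e^{ink\cdot x}\bigr)
 =fe^{ink\cdot x}+O(1/n)
\]
is solenoidal. Let $k_1,k_2\in\R^d$ be linearly independent, $k_3=-k_1-k_2$, and
$\mathcal K=\{\pm k_1,\pm k_2,\pm k_3\}$. Let $\perp$ be a rotation by a right
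angle in the span of $k_1,k_2$, and put $\hat\beta_{\pm k_j}=k_j^\perp$. With a
ball $D\Subset\Omega$ and a real $\chi\in C_c^\infty(D)$, define the real field
\[
 \beta_n=\sum_{k\in\mathcal K}\mathcal W_n[\chi\hat\beta_k,k].
\]
Integration by parts and interpolation give
$\|\beta_n\|_{H^{\alpha,p}}\le cn^\alpha$ for $\alpha\le0$. Take $\mathcal O$
disjoint from $D$. Then $e(n^{2/3}\beta_n)$ is bounded. By
Theorem~\ref{thm-main}, the functions
\[
 \Psi_n(t)=\xi\cdot\bigl(N_\delta(s)u+M_\delta(s)\eta\bigr),\qquad
 \delta=tn^{2/3}\beta_n,
\]
are holomorphic and uniformly bounded on a disc $|t|<t_0$, and $\Psi_n(0)=0$.
Let $J_n$ be the coefficient of $t^3$. We will choose $k_1,k_2,\chi$ such that
$\lim J_n\ne0$. By Vitali's theorem there is then a real $t$ in the disc with
$\Psi_n(t)\not\to0$, and $\delta_n=tn^{2/3}\beta_n$ is the required sequence.

Put $v_0=v$, and define $v_1,v_2,v_3,w_1\in V^1$ by
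\[
 a_s(v_{j+1},\cdot)=-b_{\beta_n}(v_j,\cdot),\qquad
 a_s(\cdot,w_1)=-b_{\beta_n}(\cdot,w).
\]
Then $J_n=n^2\xi\cdot Cv_3$, and
$\xi\cdot Cv_3=a_s(v_3,w)=-b_{\beta_n}(v_2,w)=a_s(v_2,w_1)=-b_{\beta_n}(v_1,w_1)$.
By \eqref{eq-flux},
\begin{equation}\label{eq-J}
 J_n=2\int_\Omega\beta_n\cdot E(nw_1)\,nv_1,\qquad
 a_s(\phi,nw_1)=2n\int_\Omega\phi\cdot S\beta_n,\quad S=Ew .
\end{equation}

\step{Step 3: The limit of $J_n$.} A \emph{wave of order $j$} is a finite sum of
terms $n^lf(x)e^{ink\cdot x}$ with integers $l\le j$, $f\in C_c^\infty(D)$, and
$k\in\mathcal K$. One integration by parts and the Riemann--Lebesgue lemma show
that a wave of order $1$ tends to zero weakly in $(V^1)'$, and that a wave of
order $0$ tends to zero in the norm of $(V^1)'$. Let
\[
 \tilde v_n=\sum_{k\in\mathcal K}\mathcal W_n
 \Bigl[-\frac{i\chi\,(v\cdot k)}{\nu|k|^2}\hat\beta_k,\,k\Bigr].
\]
The terms of order $n^2$ in $-\nu\Delta\tilde v_n+n(v\cdot\nabla)\beta_n$ cancel.
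So $a_s(\tilde v_n-nv_1,\cdot)$ is the sum of a wave of order $1$ and of
$-LC\tilde v_n$, which tends to zero. Hence $\tilde v_n-nv_1\to0$ weakly in
$V^1$ and strongly in $L^2$.

For the moment let $S$ in \eqref{eq-J} be an arbitrary smooth symmetric matrix
field. With the orthogonal projection $P_k$ onto the hyperplane normal to $k$,
let
\[
 \tilde w_n=\frac1n\sum_{k\in\mathcal K}\mathcal W_n
 \Bigl[\frac{2\chi}{\nu|k|^2}P_kS\hat\beta_k,\,k\Bigr].
\]
Then $-\nu\Delta\tilde w_n-2nS\beta_n$ is the sum of a wave of order $0$ and the
gradient of a test function. So $a_s(\cdot,\tilde w_n-nw_1)$ is a wave of order
$0$ up to $O(1/n)$, and $\tilde w_n-nw_1\to0$ strongly in $V^1$. Inserting both
approximations into \eqref{eq-J}, we obtain
\[
 \lim_{n\to\infty}J_n=\frac2{\nu^2}\int_\Omega\chi^3
 \sum_{\substack{k,k',k''\in\mathcal K\\ k+k'+k''=0}}
 \frac{v\cdot k'}{|k'|^2|k''|^2}\;
 \hat\beta_k\cdot\bigl(k''\odot P_{k''}S\hat\beta_{k''}\bigr)\hat\beta_{k'} .
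\]
Since $\|nS\beta_n\|_{(V^1)'}\le c\|S\|_{H^1(D)}$, the $J_n$ are uniformly
bounded linear functionals of $S\in H^1(D)$. By density the formula holds for
$S=Ew$.

The triples in the sum are the permutations of $(k_1,k_2,k_3)$ and their
negatives, and a triple contributes the same as its negative. We have
$\kappa:=k_1^\perp\cdot k_2=k_2^\perp\cdot k_3=k_3^\perp\cdot k_1\ne0$ and
\[
 k_1^\perp\cdot\bigl(k_3\odot P_{k_3}Sk_3^\perp\bigr)k_2^\perp
 =\frac{k_3^\perp\cdot Sk_3^\perp}{|k_3|^2}\,\kappa\,k_3\cdot(k_1-k_2),\qquad
 k_3\cdot(k_1-k_2)=|k_2|^2-|k_1|^2 .
\]
Therefore $\lim J_n=4\kappa\nu^{-2}\int\chi^3\mathcal T$, where
\begin{equation}\label{eq-T}
 \mathcal T=\sum_{\text{cyclic}}
 \frac{k_3^\perp\cdot Sk_3^\perp}{|k_3|^4}\bigl(|k_2|^2-|k_1|^2\bigr)\;
 v\cdot\Bigl(\frac{k_1}{|k_1|^2}+\frac{k_2}{|k_2|^2}\Bigr).
\end{equation}

\step{Step 4: The choice of the wave vectors.} Let $x_0$ be a Lebesgue point of
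$S$ with $S_0=S(x_0)\ne0$ and $v(x_0)\ne0$. The matrix $S_0$ has trace zero and
is thus indefinite. The set $\{y:y\cdot S_0y=0,\ S_0y\ne0\}$ spans $\R^d$.
Indeed, it contains all vectors $y_+\pm y_-+y_0$, where $y_\pm$ are eigenvectors
with $y_\pm\cdot S_0y_\pm=\pm1$ and $y_0\in\ker S_0$. From this set choose first
$y_1$ with $v(x_0)\cdot y_1\ne0$ and then $y_2$ with $y_2\cdot S_0y_1\ne0$. They
are linearly independent. In their span define $k_1,k_2$ by $k_1^\perp=y_1$ and
$k_2^\perp=\lambda y_2$ with $\lambda>0$.

At $x_0$ only the displayed term of \eqref{eq-T} remains, and
$k_3^\perp\cdot S_0k_3^\perp=2\lambda\,y_2\cdot S_0y_1\ne0$. The numbers
$v(x_0)\cdot k_1$ and $v(x_0)\cdot k_2$ are not both zero. Hence
$\mathcal T(x_0)\ne0$ for all but at most two values of $\lambda$. For a
nonnegative bump $\chi$ that is sufficiently concentrated at $x_0$, we get
$\int\chi^3\mathcal T\ne0$.
\end{proof}

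For concentrating errors we need an unstable vortex, which we take from the
literature.

\begin{thm}[{\cite{Vis18}, \cite[Props.~2.2 and 2.6]{AlbBC22}}]\label{thm-abc}
For $d=2$, let $\mathcal X$ be the space of functions in $L^2(\R^2)$ that are
invariant under rotation by $2\pi/j$, for a suitable integer $j\ge2$. For $d=3$,
let $\mathcal X$ be the space of axisymmetric azimuthal fields in $L^2(\R^3)$.
For $\zeta\in\mathcal X$ let $\phi_\zeta$ be the Biot--Savart velocity with the
corresponding symmetry. There is a real solenoidal
$\Upsilon\in C_c^\infty(\R^d)$ such that the linearized Euler operator
$\zeta\mapsto-\curl\dive(\Upsilon\odot\phi_\zeta)$ in $\mathcal X$ has an
eigenvalue with positive real part. For $d=2$, $\Upsilon$ is a radial vortex. For
$d=3$, it is axisymmetric without swirl and vanishes near the axis.
\end{thm}

\begin{prop}\label{prop-conc}
There is an interior sequence that tends to zero in $H^{\alpha,p}$ whenever
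$1<p<\infty$ and $\alpha<d/p-1$, while $A_{\delta_n}+LC$ has eigenvalues $s_n$
with $\Re s_n\to+\infty$.
\end{prop}

\begin{proof}
We use the following fact twice. Let $T_n\to T$ in operator norm, locally
uniformly on $\{\Re\lambda>0\}$, where all functions are holomorphic with compact
values. Suppose that $I-T(\lambda)$ is invertible for large real $\lambda$ and
singular at $\lambda_0$. Then $I-T_n(\lambda_n)$ is singular for some
$\lambda_n\to\lambda_0$. Indeed, by the analytic Fredholm theorem, $I-T$ is
invertible on small circles about $\lambda_0$. If infinitely many $I-T_n$ were
invertible inside such a circle, the maximum principle would bound their
inverses at $\lambda_0$ uniformly, and $I-T(\lambda_0)$ would be invertible.

\step{Step 1: Adding viscosity.} We argue as in \cite[Sec.~3]{AlbBC22}. For
$d=2$ let $\varrho=1$. For $d=3$ let $\varrho$ be smooth, positive, and
axisymmetric, constant outside a compact set, and equal to the distance from the
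axis near $\supp\Upsilon$. The operator in Theorem~\ref{thm-abc} is
$\mathcal A_1+\mathcal A_2$ with
\[
 \mathcal A_1\zeta=-\varrho(\Upsilon\cdot\nabla)(\zeta/\varrho),\qquad
 \mathcal A_2\zeta=-\varrho(\phi_\zeta\cdot\nabla)(\curl\Upsilon/\varrho).
\]
The map $\zeta\mapsto\phi_\zeta$ is bounded from $\mathcal X$ to
$H^1_{\mathrm{loc}}$, so $\mathcal A_2$ is compact. In the norm
$\|\zeta/\varrho\|_{L^2}$, $\mathcal A_1$ generates an isometric group, and
$\epsilon\Delta+\mathcal A_1$ generates a semigroup bounded by $e^{c\epsilon t}$.
The space $H^2\cap\mathcal X$ is invariant under the group and hence a core for
$\mathcal A_1$. By the Trotter--Kato theorem and compactness,
\[
 (\lambda-\epsilon\Delta-\mathcal A_1)^{-1}\mathcal A_2\to
 (\lambda-\mathcal A_1)^{-1}\mathcal A_2\qquad(\epsilon\downarrow0)
\]
in norm, locally uniformly on $\{\Re\lambda>0\}$. So for some $\epsilon>0$ the
operator $\epsilon\Delta+\mathcal A_1+\mathcal A_2$ has an eigenvalue $\lambda_0$
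with $\Re\lambda_0>0$ and an eigenfunction $\zeta$. With the Leray projection
$\PP$ on $\R^d$, the solenoidal field
$-(\lambda_0-\epsilon\Delta)^{-1}\PP\dive(\Upsilon\odot\phi_\zeta)\in H^1(\R^d)$
has the same curl and the same symmetry as $\phi_\zeta$, and so it equals
$\phi_\zeta$.

Multiply $\Upsilon$ and $\lambda_0$ by $\nu/\epsilon$, and let $D$ be a ball
that contains $\supp\Upsilon$. On $L^2(D)$ define the compact operators
\[
 T(\lambda)z=-\bigl[(\lambda-\nu\Delta)^{-1}\PP\dive(\Upsilon\odot z)\bigr]\big|_D .
\]
We have shown that $I-T(\lambda_0)$ is singular. Also $T(\lambda)\to0$ as
$\lambda\to+\infty$.

\step{Step 2: Shrinking the vortex.} Assume $0\in\Omega$ and put
$\delta_n(x)=n\Upsilon(nx)$ for large $n$. Since
$\Upsilon=\dive(x\otimes\Upsilon)$, scaling and interpolation give
$\|\delta_n\|_{H^{\alpha,p}}\le cn^{1+\alpha-d/p}$ for $\alpha\ge-1$. This proves
the asserted convergence.

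For $z\in L^2(D)$ and $\Re\lambda>0$, let $v\in V^1$ solve
\[
 a_{n^2\lambda}(v,w)=\int_\Omega\bigl(\delta_n\odot z(n\,\cdot)\bigr):\nabla w
 \qquad(w\in V^1).
\]
Put $\phi_n=v(\cdot/n)$ and $T_n(\lambda)z=\phi_n|_D$. By Lemma~\ref{lem-res},
$\|\phi_n\|_{H^1(n\Omega)}\le c\|z\|_{L^2}$, locally uniformly in $\lambda$.

Let $z_n\rightharpoonup z$ and $\lambda_n\to\lambda$. Test with
$w=\varphi(n\,\cdot)$, where $\varphi\in C_c^\infty(\R^d)$ is solenoidal, and
multiply by $n^{d-2}$. The term with $LC$ is then $O(n^{-2})$. The term with
$v_\infty$ is at most
$cn^{d-2}\|v_\infty\|_{L^6}\|v\|_{L^2}\|\nabla w\|_{L^3}=O(n^{d/6-1})$. So every
weak limit $\phi$ of $\phi_n$ in $H^1_{\mathrm{loc}}$ is the unique solenoidal
solution in $H^1(\R^d)$ of
$\lambda\phi-\nu\Delta\phi+\nabla\pi=-\dive(\Upsilon\odot z)$. By Rellich's
theorem, $T_n(\lambda_n)z_n\to T(\lambda)z$ in $L^2(D)$. Since $T$ is continuous
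with compact values, this means that $T_n\to T$ in norm, locally uniformly.

Hence $T_n(\lambda_n)z_n=z_n\ne0$ for some $\lambda_n\to\lambda_0$. By
\eqref{eq-flux}, the corresponding $v$ is an eigenfunction of $A_{\delta_n}+LC$
for the eigenvalue $s_n=n^2\lambda_n$.
\end{proof}

\begin{thm}\label{thm-sharp}
Let Assumptions \ref{ass-v}, \ref{ass-sd}, and \ref{ass-nd} hold, and let
$\alpha\in\R$ and $1<p<\infty$. Then $H^{\alpha,p}$ is admissible if and only if
\[
 \alpha\ge\max\Bigl\{-\frac23,\ \frac dp-1\Bigr\}.
\]
\end{thm}

\begin{proof}
Propositions \ref{prop-osc} and \ref{prop-conc} show that the condition is
necessary. If it holds, then $H^{\alpha,p}(\Omega)\subset\Hc(\Omega)$: for
$p<3d$ by Sobolev's theorem, and for $p\ge3d$ because $\Omega$ is bounded. Given
an interior sequence, take $\mathcal O$ disjoint from its supports. Then
$e(\delta_n)=\|\delta_n\|_{\Hc}$, and Theorem~\ref{thm-main} applies.
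\end{proof}

\begin{rem}
The counterexamples are not caused by our choice of factors. In
Proposition~\ref{prop-osc}, \eqref{eq-MGN} gives
$\Psi_n(t)=\xi\cdot M_{\delta_n}(s)(G_{\delta_n}(s)-G(s))u$ unless $s$ is a pole,
so even $G_{\delta_n}(s)\to G(s)$ fails. The proof of
Proposition~\ref{prop-conc} uses Lemma~\ref{lem-res} only for large $|s|$ and
thus applies with $L=0$ as well. It yields eigenvalues $s_n$ of $A_{\delta_n}$
with $\Re s_n\to+\infty$. If $s_n$ is not a pole of $G_{\delta_n}$, the inexact
model has an unstable mode that its transfer function does not show. If it is a
pole, then $\tilde M(s_n)$ is singular for every factorization
$G_{\delta_n}=\tilde M^{-1}\tilde N$ over $H_\infty$. Since $M(s_n)\to I$, it
follows that $\|\tilde M-M\|_{H_\infty}\ge1-o(1)$.
\end{rem}

\section{Conclusion}

For stabilizable and detectable Oseen systems in two and three dimensions, with
Robin or Dirichlet control, a small linearization error of the class
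\eqref{eq-class} changes the coprime factors by at most a multiple of
\eqref{eq-e}, and the output injection of the exact system remains uniformly
stabilizing. For interior solenoidal errors the relevant norm is that of $\Hc$.
Under Assumption~\ref{ass-nd} it cannot be weakened within the scale
$H^{\alpha,p}$. Its order of differentiability is dictated by a cubic resonance
of oscillations, and its integrability by small unstable vortices.

We have not shown that the terms of \eqref{eq-e} at the outflow and control
boundaries are optimal, nor that the bound $\alpha>1/2$ in Corollary~\ref{cor-H}
is. The constants may depend on the Robin parameter, so the limit $\gamma\to0$
is not covered. All results concern the linear infinite dimensional system. It
would be useful to know whether finite element models obey the same estimate
uniformly in the mesh size.

\end{document}
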